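\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}

\title{Factored-Observation Stochastic Games\\ Without the Timeability Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factored-observation stochastic games (FOSGs) connect the extensive-form games (EFGs) of game theory with the models used in multiagent reinforcement learning. The connection rests on a theorem of Kova\v{r}\'ik, Schmid, Burch, Bowling and Lis\'y: every \emph{timeable} perfect-recall EFG with $n$ nodes is strategically equivalent to a FOSG of size $O(n^2)$. Non-timeable games are left out. The known ways of playing them on a clock either use the exponentially large normal form, or are approximate and can need delays of tower type.

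We remove the timeability assumption. Every finite perfect-recall EFG has a FOSG with at most $n^2$ world states and with the same information sets, strategies and expected utilities. This FOSG rescales the payoffs. For any fixed number of players, we also construct a FOSG that keeps the payoffs and reproduces the distribution over outcomes exactly, under every policy profile. Its size is $n^{O(\log n/\log\log n)}$, and becomes polynomial in $n$ and $1/\varepsilon$ if an error $\varepsilon$ is allowed. Finally, we show that trees cannot do this: for some two-player games, every timeable EFG that reproduces the outcomes up to a small constant error has $2^{\Omega(n^{1/4})}$ leaves.
\end{abstract}

\section{Introduction}\label{sec:intro}

Interactions between agents with imperfect information have two standard descriptions. An extensive-form game (EFG) is a tree whose decision nodes are grouped into information sets. A partially observable stochastic game is a system that moves between hidden states and sends observations to the agents. Algorithms are designed for one description or the other, so it matters which games can be translated, and at what cost.

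Kova\v{r}\'ik et al.\ \cite{FOSG} studied this question for their factored-observation stochastic games (FOSGs). They proved that the trees obtained by unrolling FOSGs are exactly the 1-timeable EFGs with perfect recall, and that any timeable game becomes 1-timeable after quadratic padding. A game is timeable if its moves can be scheduled so that a clock tells the players nothing beyond their information sets. The condition appears because the agents in a FOSG can count transitions. It is also a standing assumption in recent algorithmic work \cite{teams}.

There were good reasons to regard the condition as essential. Jakobsen, S{\o}rensen and Conitzer \cite{timeability} showed that random delays never hide the order of moves in a non-timeable game completely. They also showed that, for every $r$, there is a game in which reducing the leak to $\varepsilon$ takes time at least a tower of $r$ exponentials in $1/\varepsilon$. One can instead ask the players for their whole strategies in advance, but the environment then has to remember the answers, which takes exponentially many states.

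We show that both costs can be avoided if the environment may ask questions whose answers it later discards. A non-timeable game is never the unrolled tree of a FOSG, but it is always strategically equivalent to a small one.

\subsection*{Outline and Contributions}

Section~\ref{sec:models} recalls the two models. Section~\ref{sec:main} contains the three main results, which Table~\ref{tab:summary} compares with earlier ones. Theorem~\ref{thm:utility} extends the quadratic representation of \cite{FOSG} to all finite perfect-recall games, keeping strategies and expected utilities but rescaling payoffs. Theorem~\ref{thm:outcome} keeps the payoffs and the entire distribution over outcomes. For a fixed number of players, it lowers the size needed for this from exponential to quasi-polynomial, and to polynomial if a small error is allowed. Theorem~\ref{thm:lower} shows that timeable trees need exponential size for the same task.

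Section~\ref{sec:transfer} derives consequences for counterfactual regret minimization and for equilibria. Section~\ref{sec:discussion} discusses earlier work and what remains open. The two longer proofs are in the appendix.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Games & What is preserved & Size & Source\\
\midrule
timeable & strategies, order of moves, outcomes & $O(n^2)$ & \cite{FOSG}\\
all & outcomes & $2^{O(n)}$ & normal form\\
\midrule
all & strategies, expected utilities & $O(n^2)$ & Thm.~\ref{thm:utility}\\
all, $N$ fixed & outcomes, up to $\varepsilon$ & $\mathrm{poly}(n,1/\varepsilon)$ & Thm.~\ref{thm:outcome}(a)\\
all, $N$ fixed & outcomes & $n^{O(\log n/\log\log n)}$ & Thm.~\ref{thm:outcome}(b)\\
Example~\ref{ex:relay} & outcomes, up to $1/200$, by a timeable tree & $2^{\Omega(n^{1/4})}$ & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Representations of a perfect-recall EFG with $n$ nodes and $N$ players.}
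\label{tab:summary}
\end{table}

\section{Extensive-Form Games and FOSGs}\label{sec:models}

\subsection{Description of the Models}

An \textbf{EFG} $E$ with players $1,\dots,N$ is a finite rooted tree with $n\ge2$ nodes, a set of leaves $\Z$, and utilities $u:\Z\to\mathbb R^N$. Each inner node belongs to a player or to chance, whose moves have fixed positive probabilities. A player's nodes are partitioned into \textbf{infosets}, and nodes in the same infoset offer the same actions. The \textbf{sequence} of player $i$ at a node is the list of $i$'s infoset--action pairs on the path to that node. The game has \textbf{perfect recall} if all nodes of an infoset give its owner the same sequence. A path then meets each infoset at most once.

A pure strategy selects an action at each of the player's infosets, and a mixed strategy is a distribution over pure ones. A behavioural strategy is a mixed strategy whose selections are independent. A profile $\sigma$ reaches a node $h$ with probability
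\[
P^\sigma_E(h)=P_c(h)\prod_i P_i^{\sigma_i}(h),
\]
where $P_c(h)$ is the product of the chance probabilities on the path to $h$, and $P_i^{\sigma_i}(h)$ is the probability that $\sigma_i$ selects all of $i$'s actions on that path. The restriction of $P^\sigma_E$ to $\Z$ is the \textbf{outcome distribution}.

A \textbf{FOSG} \cite{FOSG} has a set of world states, including an initial state where no player acts. Each transition produces rewards, a public observation, and a private observation for every player. Observations may be blank, but all players notice every transition. A player's \textbf{information state} is the list of their observations and actions so far, and it determines their legal actions. A \textbf{policy} assigns a distribution over legal actions to each information state where the player acts. It is \textbf{pure} if it never randomizes.

All FOSGs that we construct are finite and \textbf{serial}: in each non-terminal state, either one player acts and the action determines the next state, or nobody acts and the next state is random. The \textbf{size} of a FOSG is its number of world states plus its number of possible transitions. Counting transitions prevents us from hiding the normal form in one state with a huge action set.

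\subsection{Timeability}

An EFG is \textbf{timeable} if its infosets can be numbered so that the numbers increase along every path; see \cite[Theorem~1]{timeability} for equivalent conditions. It is \textbf{1-timeable} if all nodes in any one infoset have the same depth. Unrolling a FOSG gives an EFG whose nodes are the trajectories and whose infosets are given by the information states of the acting player. The result that we extend is the following.

\begin{theorem}[{\cite[Section~3.2 and Appendix~D]{FOSG}}]
The EFGs obtained by unrolling FOSGs are exactly the 1-timeable EFGs with perfect recall. Every timeable EFG with $n$ nodes can be padded to a strategically equivalent 1-timeable EFG with at most $n^2$ nodes.
\end{theorem}

The next example falls outside this theorem. We write $[k]=\{1,\dots,k\}$.

\begin{example}[The relay game $E_k$]\label{ex:relay}
Players 1 and 2 privately choose \emph{openings} $x,y\in[k]$. Chance then secretly picks a player $\omega\in\{1,2\}$ uniformly. Player $\omega$ is shown the opponent's opening and replies with some $b\in[k]$. The opponent is shown $b$ and replies with some $b'\in[k]$. The game ends in the leaf $(x,y,\omega,b,b')$. When replying, a player knows only their own opening and the number shown, and not whether they are first.

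The game has perfect recall and $\Theta(k^4)$ nodes. It is not timeable. The infoset ``player 1 opened with $x$ and is shown $y$'' comes before ``player 2 opened with $y$ and is shown $x$'' when $\omega=1$ and $b=x$, and after it when $\omega=2$ and $b=y$.
\end{example}

\section{FOSG Representation of Non-timeable Games}\label{sec:main}

We consider two levels of equivalence. Section~\ref{sec:utility} preserves strategies and expected utilities. Section~\ref{sec:outcome} preserves the distribution over outcomes, and Section~\ref{sec:lower} shows that small timeable trees cannot do so.

\subsection{Preserving Strategies and Expected Utilities}\label{sec:utility}

Timing is difficult because the question put to one player depends on the answers of the others. This dependence disappears if chance secretly guesses the final leaf. The players can then be questioned on a fixed schedule, and the play counts only if they all confirm the guess. Put
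\[
\lambda:=\Big(\sum_{z\in\Z}P_c(z)\Big)^{-1}\in[1/|\Z|,\,1].
\]

\begin{theorem}[Perfect-recall EFGs as FOSGs]\label{thm:utility}
For every perfect-recall EFG $E$ with $n$ nodes, there is a FOSG $G$ whose world states form a tree with at most $n^2$ nodes, such that the 1-timeable EFG $E'$ obtained by unrolling $G$ has the following properties.
\begin{enumerate}
\item[(i)] $E'$ has the same players, infosets, actions at each infoset and sequences as $E$, and hence the same strategies.
\item[(ii)] For each $z\in\Z$, one leaf of $E'$ is labelled $z$ and pays $u(z)/\lambda$. Every profile $\sigma$ reaches it with probability $\lambda P_E^\sigma(z)$. The other leaves are \emph{void} and pay $0$.
\end{enumerate}
In particular, every profile has the same expected utilities in $E$ and in $G$.
\end{theorem}

\begin{proof}
Enumerate the infosets of $E$ as $I_1,\dots,I_M$ by non-decreasing length of the owner's sequence. Along any path of $E$, the infosets of each single player then have increasing indices.

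The root of $E'$ is a chance node that moves to a node $(z,1)$ with probability $\lambda P_c(z)$, for each $z\in\Z$. Let $l\le M$. If the path to $z$ takes an action $a$ at $I_l$, then $(z,l)$ belongs to the infoset $I_l$ of $E'$. There, $a$ leads to $(z,l+1)$ and every other action leads to a new void leaf. If the path avoids $I_l$, then $(z,l)$ is a chance node whose only child is $(z,l+1)$. The node $(z,M+1)$ is the leaf labelled $z$.

Every infoset of $E$ occurs in $E'$, and all nodes of $I_l$ have depth $l$. At $(z,l)\in I_l$, the owner's sequence consists of their pairs on the path to $z$ that have index below $l$. By the choice of enumeration, this is the sequence of $I_l$ in $E$, which proves (i). The leaf labelled $z$ is reached exactly when chance picks $z$ and each player selects all of their actions on the path to $z$, which proves (ii).

The branch of $z$ has at most $|\Z|-1$ void leaves, because the edges leaving the path to $z$ lead to disjoint subtrees of $E$. The branch therefore has at most $M+|\Z|\le n$ nodes, and $E'$ has at most $1+n|\Z|\le n^2$ nodes.

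Finally, take the nodes of $E'$ as the world states of $G$. On entering a node of $I_l$, its owner privately observes $I_l$. All other observations are blank. The owner's information state at such a node determines $I_l$, and it is in turn determined by $I_l$ and the sequence of $I_l$. So $G$ unrolls to $E'$.
\end{proof}

The probability of a void play is $1-\lambda$ whatever the players do. Instead of rescaling the payoffs, we can therefore start again. Let $G^\circ$ be the variant of $G$ in which the state labelled $z$ pays $u(z)$, and each void state returns to the initial state with the public observation ``restart''. For a behavioural profile $\sigma$, let $\sigma^\circ$ play $\sigma$ afresh in every round.

\begin{corollary}[Exact play in quadratic expected time]\label{cor:restart}
Under any policies, $G^\circ$ ends after at most $n^2$ transitions in expectation. Under $\sigma^\circ$, the final label has distribution $P_E^\sigma$. Moreover, $\sigma$ is a Nash equilibrium of $E$ if and only if $\sigma^\circ$ is a Nash equilibrium of $G^\circ$.
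\end{corollary}

\begin{proof}
Given the history at the start of a round, each policy acts during that round as a behavioural strategy of $E$. By (ii), the round is the last one with probability $\lambda\ge1/n$, and in that case the label has the outcome distribution of these strategies. A round has at most $n$ transitions, so the first two claims follow. It also follows that any policy of $i$ earns against $\sigma^\circ_{-i}$ an average of values $u_i(\tau_i,\sigma_{-i})$, where $\tau_i$ ranges over behavioural strategies of $E$. Each such value is attained by $\tau_i^\circ$, which gives the last claim.
\end{proof}

\subsection{Preserving the Distribution over Outcomes}\label{sec:outcome}

Neither construction is a full substitute for $E$. In $G$, most plays may be void. In $G^\circ$, the number of the last round is a shared random signal, so the players can correlate their behaviour and new equilibria can appear. The following definition rules out both defects.

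\begin{definition}[Implementation]\label{def:impl}
Let $G$ be an acyclic FOSG or an EFG, with the same players as $E$. Suppose that each terminal state of $G$ is labelled by some $z\in\Z$, and that a play ending there pays $u(z)$. Let $P_G^\pi$ be the distribution of the label under a profile $\pi$. We say that $G$ \textbf{$\varepsilon$-implements} $E$ if there are maps $\beta_i$, from the pure policies of $i$ in $G$ to the mixed strategies of $i$ in $E$, such that
\begin{enumerate}
\item[(i)] every pure strategy of $i$ in $E$ is in the range of $\beta_i$, and
\item[(ii)] for every pure profile $\pi$, the total variation distance between $P_G^\pi$ and $P_E^{\beta(\pi)}$ is at most $\varepsilon$, where $\beta(\pi)=(\beta_i(\pi_i))_i$.
\end{enumerate}
When $G$ is an EFG, ``policy'' means ``strategy''.
\end{definition}

By (i), no player loses an option. By (ii), no player or group gains one, since each policy is translated without reference to the other players. We extend $\beta_i$ linearly to mixtures of pure policies. It then maps onto the mixed strategies, and (ii) still holds by convexity.

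\begin{theorem}[Small implementations]\label{thm:outcome}
Let $E$ be a perfect-recall EFG with $n$ nodes and $N$ players.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$, an acyclic FOSG of size $n^{O(2^N)}\varepsilon^{-O(N)}$ $\varepsilon$-implements $E$.
\item[(b)] An acyclic FOSG of size $n^{O(2^N+N\log n/\log\log n)}$ $0$-implements $E$.
\end{enumerate}
Apart from the final payments, neither the FOSGs nor the maps $\beta_i$ depend on $u$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}, and we describe its idea here. The players observe nothing, and they recite their pure strategies once for each level of the tree. During the $t$-th recital, the environment makes the $t$-th move of the play, so it need not store a strategy. A player could exploit the clock by reciting different strategies at different times. The environment therefore compares secret fingerprints of the recitals and replaces any player it catches by a default strategy. This gives (a).

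A short fingerprint must sometimes accept inconsistent recitals. For (b), we cancel the effect of these failures. The environment watches a random pair of leaves and, with a small probability, changes the outcome from the first leaf to the second. The correct probability depends on how likely the fingerprint is to fail on the actual recitals, which the environment cannot remember. The key step, Lemma~\ref{lem:estimator}, gives an unbiased estimate of this failure probability that uses little memory and is small on \emph{every} run. It can then be scaled up to make up for the rarity of watching the right pair.

\subsection{Unsuitability of Timeable Trees for Implementation}\label{sec:lower}

The FOSGs that \cite{FOSG} builds from EFGs have a tree of world states, as does the FOSG of Theorem~\ref{thm:utility}. In Theorem~\ref{thm:outcome}, exponentially many trajectories can share a world state. This is unavoidable, even for two players who move twice each.

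\begin{theorem}[Timeable trees are exponentially larger]\label{thm:lower}
For $k\ge3$, every timeable perfect-recall EFG that $\frac1{200}$-implements the relay game $E_k$ has at least $2^{k/100-3}$ leaves. In terms of the number $n$ of nodes of $E_k$, this is $2^{\Omega(n^{1/4})}$.
\end{theorem}

The infosets and actions of the implementing game need not resemble those of $E_k$. The proof, in Appendix~\ref{app:lower}, considers players who change their strategies in mid-play without contradicting their past moves. At some moment, one player is committed on at least half of their replies and the other is not. Independence of the players then forces many plays in which an uncommitted first reply points to a committed second reply. A small tree records too few replies to allow this.

\section{Transfer of Results Between the Representations}\label{sec:transfer}

\subsection{Counterfactual Regret Minimization}

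For a behavioural profile $\sigma$, the counterfactual value of an action $a$ at an infoset $I$ of player $i$ is
\[
q^\sigma_{i,\mathrm{cf}}(I,a)=\sum_z P^\sigma_{-i}(z)\,P_i^{\sigma_i}(z\mid I,a)\,u_i(z).
\]
The sum runs over the leaves whose path takes $a$ at $I$. The factor $P^\sigma_{-i}(z)$ is the contribution of chance and the other players to $P_E^\sigma(z)$, and $P_i^{\sigma_i}(z\mid I,a)$ is the contribution of $i$'s actions after $(I,a)$. Counterfactual regret minimization (CFR) \cite{CFR} updates strategies using only these values.

\begin{proposition}[CFR is unchanged]
The games $E$ and $E'$ of Theorem~\ref{thm:utility} have the same counterfactual values under every behavioural profile. Hence CFR produces the same iterates in both.
\end{proposition}

\begin{proof}
Void leaves contribute nothing. At the leaf labelled $z$, every player has the same sequence as at $z$. So $P^\sigma_{-i}$ is multiplied by $\lambda$, the middle factor is unchanged, and the utility is divided by $\lambda$.
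\end{proof}

\subsection{Equilibria}

The games $E$ and $E'$ have the same normal form. They therefore have the same Nash equilibria and the same normal-form correlated equilibria. For implementations, define the \textbf{gap} of a profile as the most that one player can gain by deviating.

\begin{proposition}[Equilibria of an implementation]
Suppose that $G$ $\varepsilon$-implements $E$ and that all utilities lie in $[0,1]$. For every mixed profile $\pi$ of $G$, the gaps of $\pi$ and $\beta(\pi)$ differ by at most $2\varepsilon$. If $\varepsilon=0$, the two games have the same set of Nash equilibrium outcome distributions.
\end{proposition}

\begin{proof}
Applying $\beta$ changes each expected utility by at most $\varepsilon$. It sends a deviation $(\pi_i',\pi_{-i})$ to the deviation $(\beta_i(\pi_i'),\beta(\pi)_{-i})$. Since each $\beta_i$ is onto, every profile of $E$ and every deviation from it arise in this way.
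\end{proof}

By Kuhn's theorem \cite{Kuhn}, mixed and behavioural play are interchangeable in the FOSGs of Theorem~\ref{thm:outcome}, so the proposition also covers their behavioural policies.

\section{Discussion}\label{sec:discussion}

\subsection{Related Work}

The closest works are \cite{FOSG} and \cite{timeability}. Both keep the order of moves in each play and only insert delays. In that setting, an equilibrium of a non-timeable game remains an approximate equilibrium under an approximate timing \cite[Corollary~9]{timeability}, whose duration may be of tower type. Corollary~\ref{cor:restart} gives an exact equilibrium in quadratic expected time. There is no conflict with the lower bound of \cite{timeability}, because we reorder moves and discard some of them. Luckraz \cite{Luckraz} studies which infinite games admit a clock. Transformations that preserve the reduced normal form are studied in \cite{ElmesReny,Battigalli}, where the aim is to characterize equivalence. We know of no earlier subexponential bound for implementing arbitrary perfect-recall games by FOSGs.

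Several ingredients come from elsewhere. Theorem~\ref{thm:utility} uses the factorization behind the sequence form \cite{vonStengel}, and it reweights a sampled leaf as outcome-sampling CFR does \cite{MCCFR}. A related device, simulation by guessed transcripts that count only when they succeed, is used in \cite{sparse} to reduce to normal-form games. Definition~\ref{def:impl} is in the spirit of perfect implementation \cite{ILM} and of simulation in cryptography. Replacing cheaters by defaults and keeping a backup result for each subset of players are also cryptographic techniques; see \cite{BLOO}.

Checking repeated messages with fingerprints in small space goes back at least to Lipton \cite{Lipton}. Evaluating a low-degree extension on a stream is standard \cite{CTY}, and changing one coordinate at a time comes from the sum-check protocol \cite{LFKN}. These methods leave a small probability of error. What we add is the exact cancellation of its effect on the outcome. The lower bound uses a simple version of the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}, and its choice of a critical moment resembles Cleve's argument on coin flipping \cite{Cleve}.

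\subsection{Conclusion}

Timeability decides whether a perfect-recall game is, after padding, the unrolled tree of a FOSG. It is not needed for the game to be equivalent to a small FOSG. Strategies and expected utilities can always be preserved in quadratic size. For a fixed number of players, outcome distributions can be preserved in quasi-polynomial size, while timeable trees may need exponential size.

The results have limits. Our constructions do not preserve the order of moves, beliefs or subgames, so we make no claim about sequential equilibria or decomposition by public states. We do not know whether exact implementation is possible in polynomial size, even for two players. We also do not know whether the exponent in Theorem~\ref{thm:outcome} must grow with the number of players.

\appendix

\section{Proof of Theorem~\ref{thm:outcome}}\label{app:upper}

We first describe a construction that is common to both parts. It proves (a), and adding a correction step to it proves (b).

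\subsection{The Basic Construction}

\begin{lemma}[Default strategies]\label{lem:default}
Each player $i$ has a behavioural strategy $\delta_i$ with $P_i^{\delta_i}(z)\ge1/n$ for every $z\in\Z$.
\end{lemma}

\begin{proof}
Let $\nu(I,a)$ be the number of leaves whose path takes $a$ at $I$, and let $\nu(I)=\sum_a\nu(I,a)$. Let $\delta_i$ play $a$ at $I$ with probability $\nu(I,a)/\nu(I)$. If $i$'s sequence at $z$ is empty, the claim is trivial. Otherwise write it as $(I_1,a_1),\dots,(I_l,a_l)$. Perfect recall gives $\nu(I_{j+1})\le\nu(I_j,a_j)$, so
\[
P_i^{\delta_i}(z)=\prod_{j=1}^l\frac{\nu(I_j,a_j)}{\nu(I_j)}\ge\frac{\nu(I_l,a_l)}{\nu(I_1)}\ge\frac1n.\qedhere
\]
\end{proof}

The construction has three parameters: positive integers $m$ and $d\le n$ with $d^m\ge n$, and a prime $p\ge n$. Let $\F$ be the field with $p$ elements, and let $D$ be the depth of $E$.

\paragraph{Passes.}
The FOSG consists of an initial chance step, $D$ \emph{passes}, and a final chance step. In each pass, the infosets of $E$ are taken in a fixed order, and the owner of each infoset selects one of its actions. A chance step closes the pass. All observations are blank, and the players know their legal actions from the schedule.

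Since the players observe nothing, a pure policy $\pi_i$ determines pure strategies $s_i^1,\dots,s_i^D$ of $E$, one for each pass. These do not depend on chance or on the other players, and every such list arises from some policy. For the rest of the proof we fix a pure profile $\pi$, and with it these lists.

\paragraph{Fingerprints.}
Assign distinct points $\xi_I\in\{0,\dots,d-1\}^m\subseteq\F^m$ to the infosets. Identify the actions at each infoset with distinct elements of $\F$. Let $L_I$ be the polynomial of degree less than $d$ in each variable that is $1$ at $\xi_I$ and $0$ on the rest of $\{0,\dots,d-1\}^m$. Define
\[
f_i^t:=\sum_{I\text{ of player }i}s_i^t(I)\,L_I ,
\]
so that $f_i^t(\xi_I)=s_i^t(I)$ for every infoset $I$ of $i$. The value of $f_i^t$ at a given point can be accumulated term by term during pass $t$. So can the $d$ coefficients of its restriction to a given axis-parallel line.

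Call $r\in\F^m$ \textbf{quiet} for $i$ if $f_i^1(r)=\dots=f_i^D(r)$, and let $q_i$ be the fraction of points that are quiet for $i$. The initial step draws independent uniform keys $r_1,\dots,r_N\in\F^m$. Player $i$ is \textbf{accepted} if $r_i$ is quiet for $i$. The set $A^*$ of accepted players has distribution
\[
\mu(A)=\prod_{i\in A}q_i\prod_{i\notin A}(1-q_i).
\]

\paragraph{Tokens.}
For every set $A$ of players, a token starts at the root of $E$. It makes one move in each pass until it reaches a leaf. At a node in an infoset $I$ of player $i$, its move in pass $t$ is $s_i^t(I)$ if $i\in A$, and is drawn from $\delta_i$ if $i\notin A$. At a chance node, its move is drawn as in $E$. Moves of the first kind are made when $I$ comes up in the pass. Random moves are made independently in the closing step. A token is still due to move in pass $t$ exactly when it is at an inner node of depth $t-1$, so its position is all that must be stored.

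The \textbf{provisional outcome} is the leaf reached by the token of $A^*$.

\paragraph{Size.}
A world state stores the position in the schedule, the keys and the tokens. For each $i$, it also stores $f_i^1(r_i)$, the partial sum of $f_i^t(r_i)$ in the current pass, and a bit saying whether a mismatch has occurred. This gives
\begin{equation}\label{eq:size}
O(n^2)\cdot n^{2^N}\cdot p^{N(m+2)}\cdot2^N
\end{equation}
states. The players' actions update the state deterministically, so the FOSG is serial, and the schedule makes it acyclic. A player has at most $n$ actions in any state, so the number of transitions is at most the square of \eqref{eq:size}.

\paragraph{The translation.}
Define the mixed strategy
\[
\beta_i(\pi_i):=q_i\,s_i^1+(1-q_i)\,\delta_i .
\]
It depends only on $\pi_i$. A constant list $(s,\dots,s)$ has $q_i=1$ and is mapped to $s$, so Definition~\ref{def:impl}(i) holds.

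Let $\chi_i(z)=1$ if, for every node of $i$ on the path to $z$, the path's action is selected by $s_i^t$, where $t-1$ is the depth of that node. Otherwise let $\chi_i(z)=0$. Define $\chi_i^1(z)$ in the same way, but using $s_i^1$ at all depths. For a node $h$, put $\rho_A(h):=P_c(h)\prod_{i\notin A}P_i^{\delta_i}(h)$, which is positive. Finally, put
\begin{equation}\label{eq:QP}
Q_A(z):=\rho_A(z)\prod_{i\in A}\chi_i(z),\qquad
P_A(z):=\rho_A(z)\prod_{i\in A}\chi^1_i(z).
\end{equation}
Then $Q_A$ is the distribution of the leaf reached by the token of $A$. Likewise, $P_A$ is the outcome distribution of $E$ when the players in $A$ use $s_i^1$ and the others use $\delta_i$. The tokens are independent of the keys, and outcome distributions are linear in each player's mixed strategy. So the distribution $Q$ of the provisional outcome and the target distribution $P:=P_E^{\beta(\pi)}$ are
\begin{equation}\label{eq:mix}
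Q=\sum_A\mu(A)\,Q_A,\qquad P=\sum_A\mu(A)\,P_A .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:outcome}(a)]
Take $m=1$, $d=n$, and a prime $p$ with $Nn/\varepsilon\le p\le4Nn/\varepsilon$. The final step moves to a terminal state labelled by the provisional outcome.

If all players in $A$ have constant lists, then $Q_A=P_A$. If the list of $i$ is not constant, then some $f_i^t-f_i^1$ is a non-zero univariate polynomial of degree less than $n$, so $q_i\le n/p$. By \eqref{eq:mix}, the distance between $Q$ and $P$ is at most the probability that a player with a non-constant list is accepted. This is at most $Nn/p\le\varepsilon$. The size bound follows from \eqref{eq:size}.
\end{proof}

\subsection{Estimating the Probability of a False Acceptance}

Suppose that we know a point $\xi$ that is not quiet for $i$. The indicator that a random point is quiet is an unbiased estimate of $q_i$. However, it sometimes equals $1$, so a large multiple of it cannot serve as a probability. The next lemma gives an estimate that is always small.

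\begin{lemma}[A uniformly small unbiased estimate]\label{lem:estimator}
Let a player $i$ and a point $\xi\in\F^m$ be given before the first pass. Using independent initial randomness and a memory with $p^{O(m+d)}$ values, the environment can compute during the passes a number $Y$ such that
\[
0\le Y\le md/p\ \text{ always},\qquad \Ex Y=q_i\ \text{ if $\xi$ is not quiet for $i$}.
\]
\end{lemma}

\begin{proof}
For $v\in\F^m$ and $0\le l\le m$, let $v^{(l)}=(v_1,\dots,v_l,\xi_{l+1},\dots,\xi_m)$. Thus $v^{(0)}=\xi$ and $v^{(m)}=v$. Draw $j\in[m]$ uniformly, and draw the coordinates $v_l$, $l\ne j$, independently and uniformly. These determine the points $v^{(0)},\dots,v^{(j-1)}$ and the two lines
\[
\ell(a)=(v_1,\dots,v_{j-1},a,\xi_{j+1},\dots,\xi_m),\qquad
\ell'(a)=(v_1,\dots,v_{j-1},a,v_{j+1},\dots,v_m).
\]
Set $Y=0$ if one of $v^{(0)},\dots,v^{(j-1)}$ is quiet. Otherwise set
\[
Y=\frac mp\,\big|\{a\in\F:\ \ell(a)\text{ and }\ell'(a)\text{ are both quiet}\}\big| .
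\]

\emph{Range.} On an axis-parallel line, the quiet points are the common roots of univariate polynomials of degree less than $d$. So either the whole line is quiet or fewer than $d$ of its points are. If $Y\neq0$, then $\ell(\xi_j)=v^{(j-1)}$ is not quiet, and hence $Y\le md/p$.

\emph{Mean.} For uniform $v\in\F^m$, let $\mathcal B_j$ be the event that $v^{(0)},\dots,v^{(j-1)}$ are not quiet while $v^{(j)}$ and $v$ are quiet. By definition, $Y$ is $m$ times the conditional probability of $\mathcal B_j$ given $(v_l)_{l\ne j}$. Hence $\Ex Y=\sum_{j=1}^m\Pr(\mathcal B_j)$. The events $\mathcal B_j$ are disjoint. If $\xi$ is not quiet, their union is the event that $v$ is quiet, as one sees by taking the least $j$ for which $v^{(j)}$ is quiet. So $\Ex Y=q_i$.

\emph{Memory.} We store $j$ and the drawn coordinates. For each of the at most $m$ points, we store two field elements and a bit, as for a key. For each of the two lines, we store the $d$ coefficients of the restriction of $f_i^1$, the $d$ partial sums for the current pass, and the set of parameters $a$ on which all completed passes agree. This set is $\F$ or has fewer than $d$ elements. The total number of values is $p^{O(m+d)}$.
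\end{proof}

\subsection{Cancelling the Error}

\begin{proof}[Proof of Theorem~\ref{thm:outcome}(b)]
Let $m=d$ be the least positive integer with $m^m\ge n$, so that $m=O(\log n/\log\log n)$. Take a prime $p$ with $n^3m^2\le p\le2n^3m^2$.

\emph{Step 1: writing $P-Q$ as a flow.}
Fix a set $A$. For the analysis, couple the token of $A$ with a second token that follows $s_i^1$ for $i\in A$ in every pass. The two tokens share their random moves while they are at the same node, and they move independently once they separate. Their final positions have distributions $Q_A$ and $P_A$. For distinct leaves $y,z$, let $\kappa_A(y,z)$ be the probability that the first token ends in $y$ and the second in $z$. Put $K(y,z):=\sum_A\mu(A)\kappa_A(y,z)$. Subtracting the marginals of the coupling and using \eqref{eq:mix} gives
\begin{equation}\label{eq:flow}
P(z)=Q(z)+\sum_{y\ne z}\big(K(y,z)-K(z,y)\big).
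\end{equation}

Let $h$ be the last common node of the paths to $y$ and $z$. The tokens can separate only at a node of a player in $A$. So $K(y,z)=0$ if $h$ is a chance node. Otherwise call the pair $(y,z)$ \emph{relevant}, and let $i$ be the owner of $h$ and $I$ its infoset. The random moves above $h$ are shared and those below it are independent, so
\begin{equation}\label{eq:kappa}
\kappa_A(y,z)=
\begin{cases}
Q_A(y)P_A(z)/\rho_A(h)&\text{if }i\in A,\\
0&\text{if }i\notin A.
\end{cases}
\end{equation}
If $\kappa_A(y,z)>0$ for some $A$, then $s_i^t(I)\neq s_i^1(I)$, where $t-1$ is the depth of $h$. In that case $\xi_I$ is not quiet for $i$. Moreover, \eqref{eq:QP} and Lemma~\ref{lem:default} give, for every $A$,
\begin{equation}\label{eq:dom}
\kappa_{A\cup\{i\}}(y,z)\le Q_{A\cup\{i\}}(y)\le n\,Q_A(y).
\end{equation}

\emph{Step 2: the correction.}
In the initial step, the environment also draws $(y,z)\in\Z^2$ uniformly and independently of the keys. If the pair is relevant, with associated $i$ and $I$, the environment does two more things during the passes. It computes the $2N$ bits $\chi_j(y)$ and $\chi_j^1(z)$, $j\in[N]$. It also computes the number $Y$ of Lemma~\ref{lem:estimator} for the player $i$ and the point $\xi_I$.

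In the final step, suppose that the pair is relevant and the provisional outcome is $y$. Then the environment changes the outcome to $z$ with probability
\[
\gamma:=|\Z|^2\cdot Y\cdot\frac{\kappa_{A^*\cup\{i\}}(y,z)}{Q_{A^*}(y)} .
\]
In all other cases it keeps the provisional outcome. It then moves to a terminal state labelled by the result.

The denominator of $\gamma$ is positive because the token of $A^*$ has reached $y$. By \eqref{eq:QP} and \eqref{eq:kappa}, $\gamma$ is a function of the stored data, and so of the world state. By \eqref{eq:dom} and Lemma~\ref{lem:estimator}, $0\le\gamma\le n^3md/p\le1$. The final step is therefore a legal chance transition.

\emph{Step 3: exactness.}
For the fixed profile $\pi$, the keys, the tokens and the triple $(y,z,Y)$ are independent. Fix a relevant pair $(y,z)$. The probability that this pair is drawn and the outcome is changed from $y$ to $z$ is
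\begin{equation}\label{eq:switch}
\frac1{|\Z|^2}\sum_{A:\,Q_A(y)>0}\mu(A)\,Q_A(y)\cdot|\Z|^2\,\bar Y\,\frac{\kappa_{A\cup\{i\}}(y,z)}{Q_A(y)}
=\bar Y\sum_A\mu(A)\,\kappa_{A\cup\{i\}}(y,z),
\end{equation}
where $\bar Y$ is the mean of $Y$ for this pair. The terms with $Q_A(y)=0$ on the right vanish by \eqref{eq:dom}.

If $\xi_I$ is quiet for $i$, then both \eqref{eq:switch} and $K(y,z)$ are zero. Otherwise $\bar Y=q_i$. For every $A$ containing $i$, we have $q_i\big(\mu(A)+\mu(A\setminus\{i\})\big)=\mu(A)$. So \eqref{eq:switch} equals $\sum_{A\ni i}\mu(A)\kappa_A(y,z)=K(y,z)$. Thus, for all distinct $y$ and $z$, the correction moves probability exactly $K(y,z)$ from $y$ to $z$. By \eqref{eq:flow}, $P_G^\pi=P=P_E^{\beta(\pi)}$.

\emph{Step 4: size.}
The correction multiplies \eqref{eq:size} by $n^2\,4^N p^{O(m+d)}$. Since $p=n^{O(1)}$ and $d=m$, the size is $n^{O(2^N+Nm)}$, as claimed.
\end{proof}

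\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Logarithms in this section have base $2$. Let $S$ be the set of all functions $s:[k]\to[k]$. We write $(x,s)$ for the pure strategy of $E_k$ that opens with $x$ and replies $s(a)$ when shown $a$.

\subsection{A Partition Lemma}

The following is a one-coordinate version of the partition in \cite{GPW}.

\begin{lemma}\label{lem:partition}
Every non-empty $R\subseteq S$ has a partition into cells $C$, with sets $B(C)\subseteq[k]$, such that:
\begin{enumerate}
\item[(i)] for $a\in B(C)$, the value $s(a)$ is the same for all $s\in C$;
\item[(ii)] for $a\notin B(C)$ and any $b$, at most a $2/k$ fraction of $C$ satisfies $s(a)=b$;
\item[(iii)] if $C$ is the cell of a uniform element of $R$, then $\Ex|B(C)|\le\log(k^k/|R|)+2$.
\end{enumerate}
For $R=S$, the partition can be taken to have a single cell.
\end{lemma}

\begin{proof}
Let $R'$ be the part of $R$ not yet assigned to a cell. Start with $C=R'$ and $B=\emptyset$. While (ii) fails for some $a$ and $b$, restrict $C$ to the functions with $s(a)=b$ and add $a$ to $B$. Then declare $C$ a cell with $B(C)=B$, and repeat with what remains. This ensures (i) and (ii), and it gives a single cell when $R=S$.

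When a cell is declared, $k^{k-|B|}\ge|C|\ge(2/k)^{|B|}|R'|$, so $|B|\le\log(k^k/|R'|)$. List the elements of $R$ in reverse order of assignment. The $j$-th element was assigned when $|R'|\ge j$. Therefore
\[
\Ex|B(C)|\le\log k^k-\frac{\log(|R|!)}{|R|}\le\log\frac{k^k}{|R|}+\log e.\qedhere
\]
\end{proof}

We fix such a partition for every non-empty $R\subseteq S$, with a single cell for $R=S$.

\subsection{Switching Strategies}

Let $T$ be a timeable perfect-recall EFG with $L$ leaves that $\varepsilon$-implements $E_k$ through $\beta_1,\beta_2$. Number its infosets $J_1,\dots,J_M$ so that the indices increase along every path. For each $i$, $x$ and $s$, choose a pure strategy $\alpha_i(x,s)$ of $T$ that $\beta_i$ maps to $(x,s)$. For a sequence $v$ of player $i$ in $T$, put
\[
R_i^x(v):=\{s\in S:\ \alpha_i(x,s)\text{ selects every action in }v\}.
\]

A \emph{table} $\theta$ assigns an element $\theta(C)\in C$ to every non-empty $C\subseteq S$. In a random table, these elements are independent and uniform. For $0\le t\le M$, define a pure strategy $\pi_i^t(x,s,\theta)$ of $T$ as follows.
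\begin{itemize}
\item At infosets with index at most $t$, follow $\alpha_i(x,s)$.
\item At an infoset with a larger index, let $v$ be the part of its sequence with indices at most $t$. If $s\in R_i^x(v)$, let $C$ be the cell of $R_i^x(v)$ that contains $s$, and follow $\alpha_i(x,\theta(C))$. Otherwise the player's own moves avoid this infoset, and we follow $\alpha_i(x,s)$.
\end{itemize}

Draw $s\in S$ uniformly and an independent random table $\theta$. Then draw a pure strategy $e$ of $E_k$ from $\beta_i(\pi_i^t(x,s,\theta))$. Define
\[
\varphi_i^t(x,a,b):=\Pr\big[\,e\text{ opens with $x$ and then replies $b$ when shown }a\ \big|\ s(a)=b\,\big].
\]
Let $\bar\varphi_i^t$ be the average of $\varphi_i^t$ over $[k]^3$. It measures how far player $i$ is committed at time $t$. We need three facts.
\begin{enumerate}
\item[(F1)] $\bar\varphi_i^0\le1/k$. Indeed, $\pi_i^0(x,s,\theta)=\alpha_i(x,\theta(S))$ does not depend on $s$, so $\sum_b\varphi_i^0(x,a,b)\le1$.
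\item[(F2)] $\bar\varphi_i^M=1$, because $\pi_i^M(x,s,\theta)=\alpha_i(x,s)$.
\item[(F3)] If $J_t$ does not belong to $i$, then $\pi_i^t=\pi_i^{t-1}$, and so $\bar\varphi_i^t=\bar\varphi_i^{t-1}$.
\end{enumerate}

\begin{lemma}\label{lem:step}
Put $\eta:=8\varepsilon+4(\log L+3)/k$. For $\{i,j\}=\{1,2\}$, every $t$, and all $x,y\in[k]$,
\[
\Ex_{b,b'}\big[(1-\varphi_i^t(x,y,b))\,\varphi_j^t(y,b,b')\big]\le\eta,
\]
where $b$ and $b'$ are independent and uniform in $[k]$.
\end{lemma}

\begin{proof}
The two cases are symmetric, so let $i=1$ and $j=2$. Draw uniform $s_1,s_2\in S$ and random tables $\theta_1,\theta_2$, all independently. Let $\pi=(\pi_1^t(x,s_1,\theta_1),\pi_2^t(y,s_2,\theta_2))$. We obtain a leaf of $E_k$ in two ways: as the label of a play of $T$ under $\pi$, and by playing $E_k$ under $\beta(\pi)$. Write $\Pr_T$ and $\Pr_E$ for the two experiments. Let $\mathcal X$ be the event that the leaf has the form $(x,y,1,b,b')$ with
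\[
b\ne s_1(y)\qquad\text{and}\qquad b'=s_2(b).
\]
Definition~\ref{def:impl}(ii), applied for each value of $(s_1,s_2,\theta_1,\theta_2)$, gives
\begin{equation}\label{eq:close}
\Pr\nolimits_E(\mathcal X)\le\Pr\nolimits_T(\mathcal X)+\varepsilon .
\end{equation}

\emph{The experiment in $T$.}
Let $h$ be the first node of the play that is a leaf or lies in an infoset with index above $t$. Let $v_1,v_2$ be the players' sequences at $h$, and put $R_1=R_1^x(v_1)$ and $R_2=R_2^y(v_2)$. Given $s_1,s_2$ and the tables, a possible value of $h$ has probability $P_c(h)$ if $(s_1,s_2)\in R_1\times R_2$, and probability $0$ otherwise. So, given $h$, the pair $(s_1,s_2)$ is uniform on $R_1\times R_2$ and independent of the tables, whose distribution is unchanged.

For $l=1,2$, let $C_l$ be the cell of $R_l$ that contains $s_l$, and put $s_l'=\theta_l(C_l)$. Given $(h,C_1,C_2)$, the four functions $s_1,s_1',s_2,s_2'$ are independent and uniform on their cells. In particular, $(h,s_1',s_2')$ has the same distribution as $(h,s_1,s_2)$.

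Indices increase along the play, so from $h$ onwards the players follow $\alpha_1(x,s_1')$ and $\alpha_2(y,s_2')$. Hence $s_1',s_2'$ and the play have the same joint distribution as if $s_1',s_2'$ were drawn independently and uniformly and these two strategies were used from the root. Definition~\ref{def:impl}(ii) now has two consequences.
\begin{enumerate}
\item[(T1)] With probability at least $1-\varepsilon$, the label is reachable in $E_k$ under $(x,s_1')$ and $(y,s_2')$.
\item[(T2)] The distribution of the label is within $\varepsilon$ of the uniform distribution $U$ on the $2k^2$ leaves with openings $x,y$.
\end{enumerate}

Suppose that $\mathcal X$ and the event in (T1) both occur. Then $b=s_1'(y)\ne s_1(y)$, so $y\notin B(C_1)$. Also $s_2'(b)=s_2(b)$. Now condition on a value of $(h,C_1,C_2)$ with $y\notin B(C_1)$. By Lemma~\ref{lem:partition}(ii), $s_1'(y)$ lies in $B(C_2)$ with probability at most $2|B(C_2)|/k$. Given any value $b\notin B(C_2)$ of $s_1'(y)$, the probability that $s_2'(b)=s_2(b)$ is at most $2/k$.

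It remains to bound $\Ex|B(C_2)|$. Since $s_2$ is uniform on $R_2$ given $h$, the number $\Ex\log(k^k/|R_2|)$ is the mutual information between $s_2$ and $h$. No possible value of $h$ is an ancestor of another, so $h$ takes at most $L$ values and this information is at most $\log L$. Lemma~\ref{lem:partition}(iii) gives $\Ex|B(C_2)|\le\log L+2$. Altogether,
\begin{equation}\label{eq:real}
\Pr\nolimits_T(\mathcal X)\le\varepsilon+\frac{2(\log L+3)}k .
\end{equation}

\emph{The experiment in $E_k$.}
Let $e_1,e_2$ be the pure strategies drawn from $\beta(\pi)$. The pairs $(s_1,e_1)$ and $(s_2,e_2)$ and the chance move are independent. Let $g(b)$ be the probability that $e_1$ opens with $x$ and replies $b$ when shown $y$. The probability that this happens and $s_1(y)\ne b$ is $g(b)-\varphi_1^t(x,y,b)/k$. The probability that $e_2$ opens with $y$ and replies $s_2(b)$ when shown $b$ is $\psi(b):=\Ex_{b'}\varphi_2^t(y,b,b')$. Therefore
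\[
\Pr\nolimits_E(\mathcal X)=\frac12\sum_b\Big(g(b)-\frac{\varphi_1^t(x,y,b)}k\Big)\psi(b).
\]

By (T2) and Definition~\ref{def:impl}(ii), the distribution of the leaf in this experiment is within $2\varepsilon$ of $U$. Consider the $[0,1]$-valued function that equals $\psi(b)$ on the leaves $(x,y,1,b,b')$ and $0$ on all others. Its mean in this experiment is at most $\frac12\sum_bg(b)\psi(b)$, and its mean under $U$ is $\frac12\Ex_b\psi(b)$. So $\frac12\sum_bg(b)\psi(b)\ge\frac12\Ex_b\psi(b)-2\varepsilon$, which gives
\begin{equation}\label{eq:ideal}
\Pr\nolimits_E(\mathcal X)\ge\frac12\,\Ex_{b,b'}\big[(1-\varphi_1^t(x,y,b))\,\varphi_2^t(y,b,b')\big]-2\varepsilon .
\end{equation}
Combining \eqref{eq:close}, \eqref{eq:real} and \eqref{eq:ideal} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t$ be the least time at which $\bar\varphi_j^t\ge1/2$ for some player $j$. It exists by (F2), and $t\ge1$ by (F1) since $k\ge3$. By (F3), $J_t$ belongs to $j$, and the other player $i$ has $\bar\varphi_i^t=\bar\varphi_i^{t-1}<1/2$.

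Let $X_1,\dots,X_6$ be independent and uniform in $[k]$, and put
\begin{align*}
F_1&=\varphi_i^t(X_1,X_2,X_3), & F_2&=\varphi_j^t(X_2,X_3,X_4),\\
F_3&=\varphi_i^t(X_3,X_4,X_5), & F_4&=\varphi_j^t(X_4,X_5,X_6).
\end{align*}
Any four numbers in $[0,1]$ satisfy
\[
(1-F_1)F_4\le(1-F_1)F_2+(1-F_2)F_3+(1-F_3)F_4 .
\]
Indeed, both sides are affine in each variable, so it suffices to check values in $\{0,1\}$. There, a list that starts with $0$ and ends with $1$ must contain a $0$ directly followed by a $1$.

By Lemma~\ref{lem:step}, each term on the right has mean at most $\eta$. The variables $F_1$ and $F_4$ are independent, so
\[
\tfrac14<(1-\bar\varphi_i^t)\,\bar\varphi_j^t\le3\eta .
\]
With $\varepsilon=1/200$, this yields $4(\log L+3)/k>\frac1{12}-\frac1{25}>\frac1{25}$. Hence $\log L>k/100-3$.
\end{proof}

\end{document}
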